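# Variable selection in linear mixed effects models with endogenous random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of fixed and random effects when the random effects may depend in any way on the covariates observed for the subject. The covariates are Gaussian with unknown covariance, and exponentially many of them may be candidates for each kind of effect. With $s$ random effects and fewer than $2s$ observations per subject, selection is impossible however many subjects are sampled. We prove that this boundary can be reached in polynomial time. For every $\epsilon>0$, polynomially many subjects with $(2+\epsilon)s$ observations each, plus a polylogarithmic term, suffice to select both kinds of effects exactly. The leading term does not involve the number of candidates, the number of fixed effects or the conditioning of the design, and $s$ can be replaced by the rank of the random effects covariance. No proxy matrix or irrepresentable condition is needed. The proof rests on a second threshold: with $(1+\epsilon)s$ observations per subject, a computable list of bounded length contains an approximation to the span of the coefficients.

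*Key words:* Correlated random coefficients, error contrasts, linear mixed effects models, matrix chaos, variable selection.

## 1. Introduction

Linear mixed effects models describe repeated measurements by giving each subject its own regression coefficients. Their usual analysis assumes that these coefficients are independent of the covariates. In observational studies this is often doubtful, since a subject's response to a treatment or a price influences the treatments or prices that the subject meets; see Mundlak (1978). The standard remedy is to estimate the coefficients within each subject. It requires a short list of the covariates whose coefficients vary. With many candidates, that list must itself be selected, and without the independence assumption.

Fan and Li (2012) select fixed effects by a penalized profile likelihood and random effects by a group-penalized restricted posterior mode, with a proxy in place of the unknown covariance matrix. Under irrepresentable conditions they show that some local minimizer has the correct support. Their theory for random effects requires fewer fixed effects than observations. Bradic, Claeskens and Gueuning (2020) and Li, Cai and Li (2022) develop inference with proxy matrices, and Chen, Wang and Yu (2026) select random effects by moments. Ramesh, Murthy and Tyagi (2021) recover a common support from fewer observations per subject than active coefficients. Tripuraneni, Jin and Jordan (2021) and Nayer and Vaswani (2023) learn a common subspace. In all of these works the coefficients are independent of the realized design.

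Less is known under dependence. Chamberlain (1992), Graham and Powell (2012), Arellano and Bonhomme (2012) and Botosaru and Powell (2026) allow arbitrary dependence, but take the covariates with random coefficients as given. Heckel and Bölcskei (2012) give worst-case conditions for convex and greedy recovery of a common support. The group Lasso bounds of Lounici et al. (2009) hold for all coefficient values. However, their restricted eigenvalue condition applies in particular to each single subject, and so requires of order $s\log(d/s)$ observations per subject for $s$ active covariates among $d$. For a single regression, Chen, Li, Tian and Zhu (2026) separate the oblivious and adaptive models of selection.

We determine, up to a factor $1+\epsilon$ and a polylogarithmic term, how many observations per subject are needed when the dependence is unrestricted. The answer is twice the rank of the random effects covariance, both for identification and for polynomial-time selection. Necessity is elementary. Sufficiency is the main result, and to our knowledge it is new. Near the boundary, second moments can carry no information about the active set, and exhaustive search takes time $d^{s}$.

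Our approach uses higher moments. We express the second moment of the coefficients through a bounded number of observable moment tensors, evaluated at the unknown projection onto the span of the coefficients. The identity is circular. But whatever the dependence, the tensors are so compressible that all their values lie near one space of bounded dimension, which can be searched exhaustively. Error contrasts then turn this constant-factor gain into a geometrically convergent iteration.

Section 2 gives the model, the lower bound and the main theorem. Section 3 constructs the procedure. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2. Selection with endogenous random effects

### 2.1. The model

We observe $N$ independent and identically distributed subjects with $m$ measurements each:
$$
y_i=X_i\beta+X_i\gamma_i+\varepsilon_i,\qquad E\gamma_i=0,\quad \operatorname{cov}(\gamma_i)=G. \tag{1}
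$$
The $m\times d$ matrix $X_i$, with $d\ge2$, collects all candidates for either kind of effect. We drop the index $i$ and write $\theta=\beta+\gamma$. The targets are
$$
S_\beta=\{j:\beta_j\ne0\},\qquad S_\gamma=\{j:G_{jj}>0\},\qquad S=S_\beta\cup S_\gamma .
$$
One number $\Lambda\ge8$ bounds all the quantities on which the cost will depend polynomially.

**Condition 1.**

(A) The rows of $X$ are independent $N(0,\Sigma)$, where $\Sigma$ is unknown, $\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge1/\Lambda$.

(B) $\varepsilon\sim N(0,\sigma^2I)$ is independent of $(X,\theta)$, with $\sigma\le1$ unknown, and $E\|\theta\|^8\le1$.

(C) $m\le\Lambda$ and $|S|\le\Lambda$.

Apart from the moment bound and its support, the conditional law of $\gamma$ given $X$ is arbitrary. It may depend on inactive covariates, and $G$ may be singular. Arbitrary subject-specific intercepts and covariate means can be allowed at the cost of one measurement, by taking orthonormal contrasts within subjects.

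### 2.2. A lower bound

**Proposition 1.** *Let $m<2s\le d$, $\Sigma=I$ and $\Lambda\ge\max(8,4s)$. There are two models satisfying Condition 1 that give the same law to $(X,y)$ and have disjoint sets $S_\gamma$ of size $s$. In both, the active random effects have marginal law $N(0,I_s/(4s))$.*

*There are also two models with $s$ random effects and the same law of $(X,y)$, such that $\beta=0$ in one and $\beta=(2\pi s)^{-1/2}e_1$ in the other.*

The first pair keeps even the normality of the random effects and drops only their independence from $X$. The proof adapts the null-vector argument for sparse representations [Donoho and Elad (2003)].

### 2.3. Model selection consistency

**Theorem 1.** *For every $\epsilon\in(0,1]$ there are a constant $C$ and a procedure, using only the data, $\epsilon$ and $\Lambda$, with the following property. Suppose that Condition 1 holds and*
$$
m\ge(2+\epsilon)\operatorname{rank}(G)+C(\log\Lambda)^C,\qquad N\ge\Lambda^C\log d. \tag{2}
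$$
*Then the procedure runs in time $(\Lambda d)^C$, and with probability at least $1-1/\Lambda$,*
$$
\|\widehat\beta-\beta\|+\|\widehat G-G\|_F\le\frac1{3\Lambda}.
$$
*In particular, if all nonzero $|\beta_j|$ and $G_{jj}$ are at least $1/\Lambda$, then thresholding at $1/(2\Lambda)$ recovers $S_\beta$ and $S_\gamma$ exactly.*

Time counts arithmetic operations. Eigenproblems and semidefinite programs are needed only to inverse polynomial accuracy.

To read (2), let $s=|S_\gamma|\to\infty$. Allow the number of fixed effects, the inverse signal strength and $1/\lambda_{\min}(\Sigma)$ to be any fixed powers of $s$. Then $(2+\epsilon)s$ measurements on each of $s^{O(1)}\log d$ subjects suffice, while by Proposition 1 no number of subjects suffices with $2s-1$ measurements. The number of active fixed effects may far exceed $m$, and $d$ may be exponential in a power of the total sample size.

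## 3. Identifying the span of the coefficients

Let $\mathcal U$ be the span of $\beta$ and the range of $G$. Then $\theta\in\mathcal U\subset\mathbb R^S$ almost surely, and $\dim\mathcal U\le\operatorname{rank}(G)+1$. Thus all the fixed effects together cost one dimension. For a subspace $\mathcal V$, put
$$
D(\mathcal V)=E\min_{v\in\mathcal V}\|\theta-v\|_\Sigma^2,\qquad \|v\|_\Sigma^2=v^T\Sigma v .
$$
We seek $\mathcal V$ of dimension below $m/2$ with small $D(\mathcal V)$. Within-subject least squares on $\mathcal V$ then estimates $\beta$ and $G$.

Orthogonality in $\mathbb R^d$ always refers to $\Sigma$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. For a random matrix, $\|\cdot\|_{L^p}$ is the $L^p$ norm of its spectral norm.

### 3.1. Error contrasts and moment tensors

Fix a working subspace $\mathcal V$. Let $n=m-\dim\mathcal V$, let $\mathcal H=\mathcal V^\perp$, and let $P$ be the orthogonal projection onto $\mathcal H$. As in Patterson and Thompson (1971) and Fan and Li (2012), choose an $m\times n$ matrix $H$ of orthonormal error contrasts for $X\mathcal V$, depending only on the restriction of $X$ to $\mathcal V$. Then
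$$
w:=n^{-1/2}H^Ty=Zh+n^{-1/2}H^T\varepsilon,\qquad h=P\theta,\quad Z=n^{-1/2}H^TX|_{\mathcal H}.
$$
The restrictions of $X$ to $\mathcal V$ and $\mathcal H$ are independent. Hence, in orthonormal coordinates on $\mathcal H$, the entries of $Z$ are independent $N(0,1/n)$. In these coordinates $E\|h\|^2=D(\mathcal V)$.

Consider any $n\times q$ matrix $Z$ with such entries, and with columns $z_a$. For a tensor $\Xi\in(\mathbb R^q)^{\otimes2k}$ define the $n\times n$ matrix
$$
Y(\Xi)=\sum_{a_1,\dots,a_{2k}}\Xi_{a_1\cdots a_{2k}}\,:z_{a_1}z_{a_2}^Tz_{a_3}z_{a_4}^T\cdots z_{a_{2k-1}}z_{a_{2k}}^T:\,.
$$
The colons denote the Wick product: from each entry we subtract its $L^2$ projection onto polynomials of degree below $2k$. The moment tensors $T_k$, $k\ge1$, are defined by
$$
\langle T_k,\Xi\rangle=E\{w^TY(\Xi)w\}=E\{h^TZ^TY(\Xi)Zh\}. \tag{3}
$$
The noise drops out because it is independent of $(X,\theta)$ and $EY(\Xi)=0$. Related chain statistics are used by Kong and Valiant (2018).

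The tensor $T_1$ is not enough. Take $\Sigma=I$, $\mathcal V=\{0\}$, $|S|=s$ large and $m=3s$. Choose $\theta$ so that $X\theta$ is a unit left singular vector of $X_S$, for either the smallest or the largest singular value. Their squares are about $0.54s$ and $7.46s$. A suitable mixture of the two choices gives $E\|X_S^TX\theta\|^2=s$, and then $T_1=0$ by rotation invariance. The higher tensors recover the missing information.

**Lemma 1.** *For $\epsilon,\eta\in(0,1]$ there are $K$ and $C$ such that the following holds. If $p\ge2$, $n\ge Cp^C$, and $\Pi,A$ are orthogonal projections of rank at most $n/(1+\epsilon)$, then*
$$
\Bigl\|\sum_{j,l=0}^K(-1)^{j+l}\,\Pi Z^TY(\Pi^{\otimes j}\otimes A\otimes\Pi^{\otimes l})Z\Pi-\Pi A\Pi\Bigr\|_{L^p}\le\eta .
$$

The bound is in spectral norm, so it applies to vectors $h$ that depend on $Z$. With $\Pi$ the projection onto $P\mathcal U$, it expresses $E(h^TAh)$ through the $T_k$ and the unknown $\Pi$.

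### 3.2. Compressing the moment tensors

Consider the path with vertices $0,1,\dots,2k+1$. Call its $k$ edges $\{2j-1,2j\}$ *slots* and its other $k+1$ edges *links*. Let $I$ range over the proper subsets of vertices that contain $0$. An edge is *cut* if exactly one of its ends lies in $I$, and $u(I)$ denotes the number of uncut links.

Let $\Xi_I$ be $\Xi$ arranged as a matrix, with the indices at positions in $I\cap\{1,\dots,2k\}$ as row indices. Define
$$
\nu(\Xi)=\max_I\omega_I\|\Xi_I\|,\qquad
\omega_I=\begin{cases}n^{-k+u(I)/2}&\text{if exactly one edge is cut},\\ n^{-k+u(I)/2+1/4}&\text{otherwise.}\end{cases}
$$
Taking $I=\{0\}$ gives $\nu(\Xi)\ge n^{-k/2}\|\Xi\|_F$. The dual norm is the value of a semidefinite program:
$$
\nu^*(T)=\min\Bigl\{\sum_I\omega_I^{-1}\|T^{(I)}_I\|_*:\ \sum_IT^{(I)}=T\Bigr\}. \tag{4}
$$

**Lemma 2.** *If $p\ge2$ and $n\ge C_k(p+\log q)^{C_k}$, then $\|Y(\Xi)\|_{L^p}\le C_k\nu(\Xi)$ for all $\Xi$.*

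This is a finite-dimensional relative of the inequalities of Haagerup (1979) and Buchholz (1999). It bounds $\nu^*$ of the moment tensors under any dependence. To use it, put
$$
\mathcal A=\{A\in\mathbb R^{q\times q}:\|A\|\le1,\ \|A\|_F^2\le n\},\qquad \|M\|_{\mathcal A}=\sup_{A\in\mathcal A}\langle M,A\rangle .
$$

**Lemma 3.** *For $A_1,\dots,A_k\in\mathcal A$ we have $\nu(A_1\otimes\cdots\otimes A_k)\le1$.*

*Moreover, let $\eta>0$ and $n\ge C(k,\eta)$. From any tensor $T$ of order $2k$ one can compute, in time polynomial in $q$ and $n$, a space $\mathcal L$ of matrices with $\dim\mathcal L\le C(k,\eta)$ and the following property. For each $j$ and all $A_i\in\mathcal A$, $i\ne j$, some $M\in\mathcal L$ satisfies*
$$
\sup_{A_j\in\mathcal A}\bigl|\langle T,A_1\otimes\cdots\otimes A_k\rangle-\langle M,A_j\rangle\bigr|\le\eta\,\nu^*(T).
$$

Compression followed by exhaustive search is the principle behind the approximation schemes of Frieze and Kannan (1999) and Fernandez de la Vega et al. (2005), and the list decoder of Jeronimo, Srivastava and Tulsiani (2021).

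### 3.3. A list of bounded length

Suppose that $\mathcal V\subset\mathbb R^{U_0}$, and let $r\ge\dim\mathcal U$ be given. For $U\supset U_0$, let $\mathcal H_U=\mathcal H\cap\mathbb R^U$ and let $T_{k,U}$ be the orthogonal projection of $T_k$ onto $\mathcal H_U^{\otimes2k}$. Put $k_0=2K+1$ and
$$
\Psi(U)=\sum_{k\le k_0}\|T_{k,U}\|_F^2 .
$$
The values of $K,\zeta,\eta_2$ are fixed in the proof. Each estimate uses fresh subjects.

1. Start from $U=U_0$. While some set $J$ with $|J|\le2k_0$ has estimated gain $\Psi(U\cup J)-\Psi(U)$ above $2\zeta^2$, add $J$ to $U$.
2. Apply Lemma 3, with tolerance $\eta_2$, to estimates $\widehat T_k$ of $T_{k,U}$ for $k\le k_0$. Let $\mathcal L$ be the sum of the resulting spaces.
3. Take an $\eta_2$-net of the unit sphere of $(\mathcal L,\|\cdot\|_{\mathcal A})$, and add the zero matrix. For each member $M$, list the span $\mathcal W$ of the eigenvectors of $M+M^T$ for its $r$ largest eigenvalues, omitting those that are not positive.

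**Theorem 2.** *Fix $\epsilon,\eta\in(0,1]$ and $a\ge1$. There are $L=L(\epsilon,\eta)$ and $C=C(\epsilon,\eta,a)$ such that the following holds. Assume Condition 1, $|U_0|\le\Lambda^a$ and*
$$
m-\dim\mathcal V\ge\max\{(1+\epsilon)r,\ C(\log\Lambda)^C\}.
$$
*Using $\Lambda^C\log d$ subjects and time $(\Lambda d)^C$, Steps 1–3 return a set $U$ with $|U|\le|U_0|+\Lambda^L$ and at most $L$ subspaces $\mathcal W\subset\mathbb R^U$ of dimension at most $r$. With probability at least $1-\Lambda^{-2}$, one of them satisfies*
$$
D(\mathcal V+\mathcal W)\le\eta\{D(\mathcal V)+1/\Lambda\}.
$$

With $\mathcal V=\{0\}$, Theorem 2 covers the range $(1+\epsilon)r\le m<2r$, where the model is not identified. Its threshold is also sharp. Let $m\le r-8$ and $\Sigma=I$, and fix a unit vector $u\in\mathbb R^m$. For every $S$ of size $r$, the isotropic vector $\theta=X_S^+u$ satisfies the moment bound and gives $X\theta=u$. A subspace of dimension $r$ captures half of $E\|\theta\|^2$ for at most two of any family of disjoint sets $S$. So a list must have length of order $d/r$.

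### 3.4. The iteration

For Theorem 1, take $r=\lfloor m/(2+\epsilon/2)\rfloor$. Let $\widehat\theta_{\mathcal E}$ be a subject's least squares estimate over a subspace $\mathcal E$. Start from the span $\mathcal V$ of any $r$ coordinate vectors, and repeat the following $O(\log\Lambda)$ times.

(a) Compute the list of Theorem 2.

(b) For each listed $\mathcal W$, form a candidate: the leading $r$-dimensional eigenspace, in the $\Sigma$ inner product, of the estimated second moment of $\widehat\theta_{\mathcal V+\mathcal W}$.

(c) Replace $\mathcal V$ by the candidate with the smallest estimated mean residual sum of squares.

Finally, estimate $\beta$ and $G$ by the mean and the noise-corrected covariance of $\widehat\theta_{\mathcal V}$. If $d\le r$, take $\mathcal V=\mathbb R^d$ and use only this last step.

The pattern of enlarging, fitting and pruning follows Needell and Tropp (2009). Only $m-r$ contrasts remain in (a), too few for uniqueness but enough for a list. Step (c) resolves the ambiguity using all $m>2r$ measurements.

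## 4. Discussion

Dropping independence between random effects and covariates raises the required number of repeated measurements to twice the rank of $G$. Up to a factor $1+\epsilon$ and a polylogarithmic term, high dimension, poor conditioning and polynomial-time computation add nothing to this requirement.

The result concerns what is possible in polynomial time, and we do not propose the procedure for routine use. The exponent $C$ is large and grows as $\epsilon\to0$, and we have not tried to minimize $N$. The proof uses independent Gaussian rows with a common covariance, so Theorem 1 does not contain the fixed-design results of Fan and Li (2012). We leave open non-Gaussian designs, the smallest sufficient $N$, and the computational complexity when $m/\operatorname{rank}(G)\to2$.

## 5. Proofs

We use the following published facts.

**(F1)** If $Z$ is $n\times v$ with independent $N(0,1/n)$ entries, then $\|Z\|\le1+\sqrt{v/n}+t$ except with probability $e^{-nt^2/2}$. If $v\le n$, its smallest singular value is at least $1-\sqrt{v/n}-t$, with the same exceptional probability [Davidson and Szarek (2001)].

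**(F2)** Let $\Gamma=\sum_ig_iB_i$ be $d_1\times d_2$, with independent standard normal $g_i$. Put
$$
\sigma(\Gamma)=\|E\Gamma\Gamma^T\|^{1/2}+\|E\Gamma^T\Gamma\|^{1/2},\qquad v(\Gamma)=\|\operatorname{cov}(\operatorname{vec}\Gamma)\|^{1/2},
$$
and $\ell=p+\log(d_1+d_2)$, where $p\ge2$. Then
$$
\|\Gamma\|_{L^p}\le C\ell^{1/2}\sigma(\Gamma),\qquad \|\Gamma\|_{L^p}\le C\{\sigma(\Gamma)+\ell^{3/2}v(\Gamma)\}.
$$
For the expectation, these are the noncommutative Khintchine inequality and the norm bound of Bandeira, Boedihardjo and van Handel (2023). The $L^p$ forms follow by Gaussian concentration, since $\|\Gamma\|$ is $\min\{\sigma(\Gamma),v(\Gamma)\}$-Lipschitz in $g$.

**(F3)** For coefficients in a normed space and independent copies $g^1,\dots,g^t$ of $g$,
$$
\Bigl\|\sum B_{i_1\cdots i_t}:g_{i_1}\cdots g_{i_t}:\Bigr\|_{L^p}\le C_t\Bigl\|\sum B_{i_1\cdots i_t}\,g^1_{i_1}\cdots g^t_{i_t}\Bigr\|_{L^p}
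$$
[de la Peña and Giné (1999), Section 4.2]. Symmetry of $B$ is not needed, because symmetrizing does not increase the right side. For coefficients in a Hilbert space, hypercontractivity bounds the left side by $p^{t/2}(t!\sum\|B_{i_1\cdots i_t}\|^2)^{1/2}$.

### 5.1. Proof of Proposition 1

Let $S=\{1,\dots,s\}$ and $S'=\{s+1,\dots,2s\}$. Draw a uniform unit vector in the kernel of $X_{S\cup S'}$, and multiply it by an independent $\chi_{2s}$ variable. By rotation invariance, the result $g$ has law $N(0,I_{2s})$. Set
$$
\theta=g_S/(2\sqrt s),\qquad \theta'=-g_{S'}/(2\sqrt s).
$$
Then $X\theta=X\theta'$, and both eighth moments are at most $105/256$. For the second pair, replace $g$ by $\operatorname{sgn}(g_1)g$. ∎

### 5.2. Proof of Lemma 1

Restrict $Z$ to the sum of the ranges of $\Pi$ and $A$, so that $q\le2n$.

*Reduction to neighboring pairs.* Consider a product whose Gaussian factors alternate between $Z$ and $Z^T$. Define $F[\,\cdot\,]$ as the sum, over all sets of disjoint pairs of neighboring Gaussian factors, of the product with each chosen pair replaced by minus its expectation. The expectations are $EZ^TZ=I$ and $EZBZ^T=n^{-1}\operatorname{tr}(B)I$. We claim that, for projections $A_i$ of rank at most $n$,
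$$
\bigl\|F[ZA_1Z^T\cdots ZA_kZ^T]-Y(A_1\otimes\cdots\otimes A_k)\bigr\|_{L^p}\le C_kp^kn^{-1/2}. \tag{5}
$$

By Wick's formula, the ordinary product equals $\sum_\pi Y_\pi$. Here $\pi$ ranges over partial matchings of the $2k$ factors, and $Y_\pi$ contracts the matched pairs and takes the Wick product of the rest. By inclusion and exclusion, $F$ is the sum of the $Y_\pi$ over matchings with no neighboring pair. The empty matching gives $Y$.

Let $\pi$ be such a matching with $b\ge1$ pairs. Each edge of the path carries a matrix: $A_i$ on slot $i$, and $I_n$ on a link. Contracting a pair creates two junctions between edges, one for the row indices and one for the column indices. The edges then form $2k+1-2b$ open strands and some number $c$ of closed loops.

Every loop has at least two junctions, because no neighbors are paired. The edge to the left of the leftmost matched factor lies in an open strand, and so does the junction at its right end. Hence $2c\le2b-1$, and so $c\le b-1$.

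A loop contributes a trace of size at most $n$. A strand contributes a matrix of Frobenius norm at most $\sqrt n$. In terms of standard normal variables, the coefficient tensor of $Y_\pi$ therefore has Frobenius norm at most
$$
n^{-k}\,n^{c}\,n^{(2k+1-2b)/2}\le n^{-1/2}.
$$
The Hilbert space bound in (F3) gives (5).

*Summation.* Let $\alpha=\operatorname{rank}(\Pi)/n$, and put $W_l=F[(Z\Pi Z^T)^l]$ and $V_l=F[Z^T(Z\Pi Z^T)^l]$, with $W_0=I$ and $V_{-1}=0$. Splitting according to whether the first pair is chosen gives
$$
V_l=Z^TW_l-\Pi V_{l-1},\qquad W_{l+1}=Z\Pi V_l-\alpha W_l .
$$
Splitting according to the pair around $A$ gives
$$
F[(Z\Pi Z^T)^jZAZ^T(Z\Pi Z^T)^l]=V_j^TAV_l-n^{-1}\operatorname{tr}(A)W_j^TW_l. \tag{6}
$$

Let $B=\Pi Z^TZ\Pi$, acting on the range of $\Pi$. By induction, $W_lZ\Pi=Z\Pi f_l(B)$ and $\Pi V_lZ\Pi=g_l(B)$, where $f_0=1$, $g_{-1}=0$ and
$$
g_l(x)=xf_l(x)-g_{l-1}(x),\qquad f_{l+1}(x)=g_l(x)-\alpha f_l(x).
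$$
The map $(f_l,g_{l-1})\mapsto(f_{l+1},g_l)$ has trace $x-1-\alpha$ and determinant $\alpha$. When $|\sqrt x-1|\le\sqrt\alpha$, both its eigenvalues have modulus $\sqrt\alpha\le(1+\epsilon)^{-1/2}$. By continuity and compactness, there are $t\in(0,1)$, $\rho<1$ and $C$, depending only on $\epsilon$, such that
$$
|f_l(x)|+|g_l(x)|\le C\rho^l\quad\text{and}\quad x\ge1/C\qquad\text{whenever }|\sqrt x-1|\le\sqrt\alpha+t .
$$

Write $\bar f=\sum_{l=0}^K(-1)^lf_l$, and define $\bar g,\bar V,\bar W$ in the same way. The recursions telescope to
$$
x\bar f=(-1)^Kg_K,\qquad \bar g=1-(1-\alpha)\bar f+(-1)^Kf_{K+1}.
$$
Thus $|\bar f|+|\bar g-1|\le C\rho^K$ on the stated range of $x$.

By (F1), outside an event of probability $3e^{-nt^2/2}$, the spectrum of $B$ lies in this range and $\|Z\|\le4$. Since
$$
\bar WZ\Pi=Z\Pi\bar f(B),\qquad \bar VZ\Pi=\bar g(B)+(I-\Pi)Z^TZ\Pi\bar f(B),
$$
we then have $\|\bar WZ\Pi\|+\|\bar VZ\Pi-\Pi\|\le C\rho^K$. By (6), the expression in the lemma, with $F$ in place of $Y$, has norm at most $C\rho^K$. Choose $K$ to make this at most $\eta/2$.

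On the exceptional event, the expression is bounded by a fixed polynomial in $\|Z\|$. By the Cauchy–Schwarz inequality, that event contributes at most $C_Ke^{-nt^2/(4p)}$ in $L^p$. Together with the errors from (5), applied at exponent $2p$, this is below $\eta/2$ once $n\ge Cp^C$. ∎

### 5.3. Proof of Lemma 2

We use the iteration of Bandeira, Lucca, Nizić-Nikolac and van Handel (2025). By (F3), we may replace the $2k$ Gaussian factors by independent copies.

The coefficient array has one index for each vertex of the path: the row index of $Y$, the $2k$ Gaussian indices, and the column index of $Y$. It equals $n^{-k}$ times the tensor product of $\Xi$ with one copy of $I_n$ for each link. A cut link has spectral norm $1$, and an uncut link has Frobenius norm $\sqrt n$. Arranged as a matrix according to $I$, the array therefore has norm $n^{-k+u(I)/2}\|\Xi_I\|$.

Apply the second inequality of (F2) to the first Gaussian factor, conditionally on the others. The two terms of $\sigma(\Gamma)$ are norms of matrices in which its index has joined the rows or the columns. The term $v(\Gamma)$ is the norm of a matrix with that index on one side and both matrix indices on the other. Each of these matrices is a decoupled chaos in the remaining factors. Continue with the second inequality on the first two terms, and with only the first inequality on the third.

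We obtain at most $3^{2k}$ terms, each a multiple of $n^{-k+u(I)/2}\|\Xi_I\|$ for some $I$. A logarithmic factor occurs only if $0$ and $2k+1$ end on the same side and another vertex ends on the opposite side. In that case at least two edges are cut. The factor is at most $\{p+\log(nq)\}^{C_k}$, which is below $n^{1/4}$ under the hypothesis, and so it is absorbed by $\omega_I$. ∎

### 5.4. Proof of Lemma 3

If $I$ leaves $b$ slots uncut, then $\|(A_1\otimes\cdots\otimes A_k)_I\|\le n^{b/2}$. Also, $b+u(I)$ equals $2k+1$ minus the number of cut edges. Hence $\omega_In^{b/2}=1$ for a single cut, and $\omega_In^{b/2}\le n^{-1/4}$ otherwise. This proves the first claim.

Solve (4) within a factor of two, and let $c_I=\omega_I^{-1}\|T_I^{(I)}\|_*$, so that $\sum c_I\le2\nu^*(T)$. On products of members of $\mathcal A$, the pieces with several cuts contribute at most $2n^{-1/4}\nu^*(T)$. We discard them.

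Fix $I$ with a single cut, and take the singular value decomposition
$$
T^{(I)}=\sum_i\lambda_i\,u_i\otimes v_i,\qquad \lambda:=\sum_i\lambda_i=c_In^{-b/2}.
$$
An uncut slot $j$ belongs wholly to $u_i$ or to $v_i$. Let $L_{ij}$ be the linear map that contracts a matrix into that slot of that unit tensor. Then $\|L_{ij}\|_F=1$, so $R_j=\sum_i\lambda_iL_{ij}^TL_{ij}$ is positive semidefinite with trace $\lambda$. Let $Q_j$ be the projection onto its $t$ leading eigenvectors, which are $q\times q$ matrices.

Suppose that the matrices in the uncut slots have Frobenius norm at most $\sqrt n$, and that the matrix in the cut slot, if there is one, has spectral norm at most $1$. Replacing $A_j$ by $Q_jA_j$ then changes $\langle T^{(I)},A_1\otimes\cdots\otimes A_k\rangle$ by at most
$$
n^{(b-1)/2}\sum_i\lambda_i\|L_{ij}(A_j-Q_jA_j)\|_F\le n^{(b-1)/2}\lambda^{1/2}(\lambda n/t)^{1/2}=c_It^{-1/2}.
$$
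The replacement preserves the Frobenius bounds. So it can be made in all uncut slots, with total error at most $kc_It^{-1/2}$.

Now regard the result as a linear functional of one slot $j$. If $j$ is uncut, the functional is represented by a matrix in the range of $Q_j$. If $j$ is cut, it lies in the span of the at most $t^{k-1}$ matrices obtained by contracting $T^{(I)}$ with leading eigenvectors in the other slots.

Let $\mathcal L$ be the sum of all these spaces, over $I$ and $j$. The total error is at most $2(n^{-1/4}+kt^{-1/2})\nu^*(T)$. It suffices to take $t=\lceil(4k/\eta)^2\rceil$ and $n\ge(4/\eta)^4$. ∎

### 5.5. Proof of Theorem 2

Put $p=\log\Lambda$ and $\mu=D(\mathcal V)+1/\Lambda$. Since $\Lambda\ge m\ge C$, we may take $\Lambda$ as large as needed. We have $\|h\|^2\le\|\theta\|_\Sigma^2\le\Lambda\|\theta\|^2$. Hölder's inequality and interpolation give, for every random variable $\xi\ge0$,
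$$
E(\xi\|h\|^2)\le\|\xi\|_{L^p}\,D(\mathcal V)^{1-2/p}\Lambda^{2/p}\le e^4\|\xi\|_{L^p}\,\mu. \tag{7}
$$
No independence between $\xi$ and $h$ is needed.

Set $\eta_1=\eta/200$, take $K$ from Lemma 1 with tolerance $\eta_1$, and put $\zeta=(3\Lambda)^{-3k_0-2}$.

*Sampling errors.* Consider at most $(\Lambda d)^{O(1)}$ statistics of one subject, each with variance $\Lambda^{O(1)}$. For any fixed $b$, medians of means estimate all their expectations within $\Lambda^{-b}$, with failure probability at most $\Lambda^{-b}$, from $\Lambda^{O(1)}\log d$ subjects.

Apply this first to the entries of $\Sigma$. Since $\lambda_{\min}(\Sigma)\ge1/\Lambda$, the estimated and true quadratic forms on $\mathbb R^U$ agree to any prescribed inverse polynomial relative accuracy, for all $U$ of size $\Lambda^{O(1)}$. Construct an orthonormal basis of the complement of $\mathcal V$ in $\mathbb R^U$ using the estimated form. By projecting it onto $\mathcal H_U$ and taking the polar factor, we see that it is comparably close to a true orthonormal basis of $\mathcal H_U$.

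The statistics in (3) are polynomials of bounded degree in this basis. Their coefficients have second moments $\Lambda^{O(1)}$ by Condition 1(B). Hence $T_{k,U}$ and $\Psi(U)$ can be estimated within $\Lambda^{-b}$ for any fixed $b$. Fresh subjects make this valid for adaptively chosen $U$. There will be $\Lambda^{O(1)}$ stages, so with probability at least $1-\Lambda^{-2}$ all estimates have the accuracy used below.

*Step 1.* By (3), the Cauchy–Schwarz inequality and the Hilbert space bound in (F3),
$$
|\langle T_k,\Xi\rangle|\le C_k(E\|Zh\|^4)^{1/2}\|\Xi\|_F\le C_k\Lambda\|\Xi\|_F .
$$
Thus $\Psi\le C_K\Lambda^2$, whatever the value of $d$. Estimate the gains within $\zeta^2$. Each accepted set then raises $\Psi$ by at least $\zeta^2$, so Step 1 ends within $C_K\Lambda^2\zeta^{-2}$ additions. We stop it there in any case, which gives the bound on $|U|$.

At termination, Pythagoras' theorem gives $\|T_{k,U\cup J}-T_{k,U}\|_F\le2\zeta$ for all $|J|\le2k_0$. A unit vector $v\in\mathcal H_{U\cup S}$ can be written in the original coordinates as
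$$
v=Pv_U+\sum_{j\in S\setminus U}v_jPe_j,\qquad \sum_{j\in S}|v_j|\le\Lambda .
$$
Here $Pv_U\in\mathcal H_U$ and $Pe_j\in\mathcal H_{U\cup\{j\}}$, and the norms of the summands add to at most $3\Lambda$. Let $A_1,\dots,A_k$ be projections of rank at most $r$ in $\mathcal H_{U\cup S}$. Expanding each of them in unit eigenvectors gives
$$
|\langle T_k-T_{k,U},A_1\otimes\cdots\otimes A_k\rangle|\le2\zeta\,r^k(3\Lambda)^{2k}\le\Lambda^{-2}. \tag{8}
$$

*Step 2.* Let $\Pi$ be the projection onto $P\mathcal U\subset\mathcal H_{U\cup S}$, so that $h=\Pi h$. Apply Lemma 2 in $\mathcal H_U$, which has dimension $\Lambda^{O(1)}$. By (7) with $\xi=\|Y(\Xi)\|\,\|Z\Pi\|^2$, we get $\nu^*(T_{k,U})\le C_K\mu$. Since $\nu^*\le n^{k/2}\|\cdot\|_F$, we also have $\nu^*(\widehat T_k)\le C_K\mu$.

Let $A$ be any projection of rank at most $r$ in $\mathcal H_{U\cup S}$. Its compression $A_U$ to $\mathcal H_U$ belongs to $\mathcal A$. Lemma 1, (7) and (8) give
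$$
\Bigl|E(h^TAh)-\sum_{j,l=0}^K(-1)^{j+l}\bigl\langle\widehat T_{j+l+1},\Pi_U^{\otimes j}\otimes A_U\otimes\Pi_U^{\otimes l}\bigr\rangle\Bigr|\le(e^4+1)\eta_1\mu .
$$
By Lemma 3, there is $M^*\in\mathcal L$, not depending on $A$, such that $\|M^*\|_{\mathcal A}\le C_K\mu$ and the double sum is within $C_K\eta_2\mu$ of $\langle M^*,A_U\rangle$. Choose $\eta_2=\eta_1/C_K$.

*Step 3.* We have $\|M\|_F\le\|M\|_{\mathcal A}\le\sqrt n\|M\|_F$, and $\dim\mathcal L$ is bounded. So a sufficiently fine grid on the unit sphere has polynomial size. Thinning it greedily to a separated set gives the net, whose size is bounded in terms of $\epsilon$ and $\eta$ by a volume comparison.

Some member $M$ and some $t\ge0$ satisfy $\|M^*-tM\|_{\mathcal A}\le\eta_1\mu$. Therefore
$$
|E(h^TAh)-t\langle M,A_U\rangle|\le58\eta_1\mu \tag{9}
$$
for all $A$ as above. Let $\mathcal W$ be the subspace listed for $M$. Its projection $\Pi_{\mathcal W}$ maximizes $\langle M,B\rangle$ subject to $0\preceq B\preceq I$ and $\operatorname{tr}B\le r$. In particular, $\langle M,\Pi_{\mathcal W}\rangle\ge\langle M,\Pi_U\rangle$. Applying (9) to $\Pi$ and to $\Pi_{\mathcal W}$ yields
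$$
D(\mathcal V+\mathcal W)=E(h^T\Pi h)-E(h^T\Pi_{\mathcal W}h)\le116\eta_1\mu .
$$
Expressing $\mathcal W$ in the estimated basis adds an arbitrarily small inverse polynomial error. The total is at most $\eta\mu$. Every step takes time $(\Lambda d)^{O(1)}$. ∎

### 5.6. Proof of Theorem 1

By (2) and the choice of $r$,
$$
r\ge\dim\mathcal U,\qquad m-r\ge\max\{(1+\epsilon/2)r,\ m/2\},\qquad 2r\le m/(1+\epsilon/4).
$$
The constants $c,C_1,C_2,\dots$ below depend only on $\epsilon$, and not on the tolerance $\eta$ in Theorem 2.

*Least squares bounds.* Fix a subspace of dimension at most $2r$, with the norm $\|\cdot\|_\Sigma$. Let $s_+$ and $s_-$ be the extreme singular values of $X/\sqrt m$ on it. By (F1), $s_+$ and $1/s_-$ are at most $C_1$ except with probability $2e^{-cm}$.

Their $L^{8p}$ norms are also bounded in terms of $\epsilon$. For $s_+$ this follows from (F1). For $s_-$, bound $s_-^{-2}$ by the trace of the inverse Gram matrix. This is a sum of at most $m$ variables of the form $m/\chi^2$, each with at least $\epsilon m/5$ degrees of freedom. By the Cauchy–Schwarz inequality and (2), the exceptional event contributes negligibly.

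Let $\widetilde\theta_{\mathcal E}$ be the least squares estimate computed from the noiseless response $X\theta$. The component $h$ of $\theta$ orthogonal to $\mathcal E$ lies in a fixed subspace of dimension at most $r$. Taking $s_+$ on that subspace and $s_-$ on $\mathcal E$, we have
$$
\|\widetilde\theta_{\mathcal E}-\theta\|_\Sigma\le(1+s_+/s_-)\|h\|_\Sigma .
$$
By (7), whenever $\dim\mathcal E\le2r$,
$$
E\|\widetilde\theta_{\mathcal E}-\theta\|_\Sigma^2\le C_2\{D(\mathcal E)+1/\Lambda\}. \tag{10}
$$

For $\dim\mathcal V\le r$, put $R(\mathcal V)=m^{-1}E\|X(\theta-\widetilde\theta_{\mathcal V})\|^2$. Then
$$
cD(\mathcal V)-1/\Lambda\le R(\mathcal V)\le C_2\{D(\mathcal V)+1/\Lambda\}. \tag{11}
$$
The upper bound follows from (7). For the lower bound, use $s_-\ge1/C_1$ on $\mathcal U+\mathcal V$, which has dimension at most $2r$. The exceptional event carries at most $\Lambda(2e^{-cm})^{1/2}\le1/\Lambda$ of $D(\mathcal V)$.

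The same moment bounds show that the statistics in (b) and (c) have variance $\Lambda^{O(1)}$. So their expectations can be estimated to any inverse polynomial accuracy.

*One round.* Let $\mathcal E=\mathcal V+\mathcal W$ for the subspace $\mathcal W$ given by Theorem 2. In orthonormal coordinates on $\mathcal E$,
$$
E\widehat\theta_{\mathcal E}\widehat\theta_{\mathcal E}^T=E\widetilde\theta_{\mathcal E}\widetilde\theta_{\mathcal E}^T+\frac{\sigma^2}{m-\dim\mathcal E-1}I .
$$
Hence the corresponding candidate $\mathcal V'$ minimizes $E\operatorname{dist}_\Sigma^2(\widetilde\theta_{\mathcal E},\cdot)$, up to $1/\Lambda$, among subspaces of $\mathcal E$ of dimension at most $r$. The projection of $\mathcal U$ onto $\mathcal E$ is a competitor, with value at most $E\|\widetilde\theta_{\mathcal E}-\theta\|_\Sigma^2$. By the triangle inequality, (10) and Theorem 2,
$$
D(\mathcal V')\le4E\|\widetilde\theta_{\mathcal E}-\theta\|_\Sigma^2+2/\Lambda\le C_3\{\eta D(\mathcal V)+1/\Lambda\}.
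$$

The mean residual sum of squares of any candidate is $mR(\cdot)+(m-r)\sigma^2$. By (11), the candidate $\mathcal V^+$ chosen in (c) therefore satisfies
$$
D(\mathcal V^+)\le C_4\{\eta D(\mathcal V)+1/\Lambda\}.
$$

Fix $\eta=1/(2C_4)$. Initially $D(\mathcal V)\le\Lambda$, so after $\lceil2\log_2\Lambda\rceil$ rounds we have $D(\mathcal V)\le C_5/\Lambda$. Each round adds at most $\Lambda^L$ coordinates, so Theorem 2 applies throughout with $a=L+1$. The total failure probability is at most $1/(2\Lambda)$.

*Estimation.* Condition 1 remains true with $\Lambda^4$ in place of $\Lambda$. Run the iteration with that value, enlarging $C$ in (2). By (10) and $\lambda_{\min}(\Sigma)\ge1/\Lambda$,
$$
E\|\widetilde\theta_{\mathcal V}-\theta\|^2\le C_6\Lambda^{-3}.
$$
Since $E\|\theta\|^2\le1$, the mean and covariance of $\widetilde\theta_{\mathcal V}$ are within $C_7\Lambda^{-3/2}$ of $\beta$ and $G$, in Euclidean and Frobenius norm respectively.

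Let $V$ be a basis matrix of $\mathcal V$, and let $v=\dim\mathcal V$. Then
$$
E\widehat\theta_{\mathcal V}=E\widetilde\theta_{\mathcal V},\qquad
\operatorname{cov}(\widehat\theta_{\mathcal V})=\operatorname{cov}(\widetilde\theta_{\mathcal V})+\sigma^2\Omega,\qquad
\Omega=\frac{V(V^T\Sigma V)^{-1}V^T}{m-v-1},
$$
and $\|\Omega\|_F\le\Lambda$. By (11), the mean residual sum of squares divided by $m-v$ equals $\sigma^2+O(\Lambda^{-4})$.

Estimate these quantities from fresh subjects, and subtract $\widehat\sigma^2\widehat\Omega$ from the estimated covariance. With overall probability at least $1-1/\Lambda$,
$$
\|\widehat\beta-\beta\|+\|\widehat G-G\|_F\le C_8\Lambda^{-3/2}\le\frac1{3\Lambda},
$$
where the last step uses $\Lambda\ge m\ge C$. The statement on thresholding follows. ∎
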